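# Matching the Best Online POMDP Planner with Quasi-Polynomial Overhead under Branching Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

An online POMDP planner can expand only a small part of its belief tree. We study how these expansions should be spent when the unexplored tree follows a known *branching prior*, under which the subtrees of fringe nodes are independent given what has been seen. The benchmark is the best expected return of any agent that makes $n\ge H$ expansions on average in an episode of $H$ steps, with returns in $[0,1]$. For every such prior, we give an explicit agent whose expected return is at least this benchmark minus $\epsilon$. It uses $(n|A|/\epsilon)^{O(\log(|A|H/\epsilon))}$ expansions, whatever the number of states and observations. The bound is polynomial when each path contains a bounded number of random observations. The agent combines an offline recursion, polynomial in the size of the prior, with an optimistic online search. A similar quasi-polynomial guarantee holds for minimizing the error of a monotone lower bound at the root. In contrast, planners guided only by the distribution of the optimal value can need exponentially many expansions.

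## 1 Introduction

Online planning in Partially Observable Markov Decision Processes (POMDPs) is limited by the number of beliefs that can be examined. Uniform lookahead is exponential in the horizon even with sampling [1], so practical planners use heuristics to decide where to search. Ross, Pineau and Chaib-draa [2] derived the heuristics AEMS1 and AEMS2 by treating unknown optimal values as random variables, and proved that a large class of heuristics eventually finds an $\epsilon$-optimal action. They also found that members of this class perform very differently under a time limit, and asked which ones should be used.

The strongest form of this question is whether one can construct a planner that earns as much as the *best possible* planner with a given search budget. This is the goal of rational metareasoning and bounded optimality [3, 4]. It is itself a decision problem, with one state for every possible search tree.

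Previous results cover special cases.

- Hay et al. [5] analyze selection among flat alternatives. They leave open the treatment of internal nodes and of information reused at later steps.
- Karp and Pearl [6] and Mutchler [7] study particular random trees with deterministic transitions.
- When a solution is a single path, index policies in the style of Weitzman [8] are optimal [9, 10]. In a POMDP a solution branches on observations, so the worth of one subtree depends on what is found in its siblings.
- Greshler et al. [11] bound the Bayesian regret of Thompson sampling in deterministic trees. Their bound grows with the size of the whole tree.
- Blanc, Lange and Tan [12] compete with the best query strategy for evaluating a fixed Boolean function. A planner has no fixed target, since it must choose among policies according to how hard they are to find.

This paper answers the question for all branching priors, up to an additive $\epsilon$ and a quasi-polynomial increase in the budget. To our knowledge, it is the first such guarantee on the executed return in trees with random observations. The idea is to stop aiming at the optimal value $V^*$, which counts rewards that no bounded search could find. We instead cap the value of every node at a high quantile, recursively. No agent with a small budget can earn much more than the capped value, and the caps make that value attainable by optimistic search.

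Capped values come from the analysis of Pandora's box [8, 13, 10], and Theorem 1 adapts that argument. Our search is related to $AO^*$ [14] and to the quantile heuristic tested in [11], and its halving recursion is in the spirit of [15]. The main new step is the proof that the capped value can be attained in the presence of observations.

## 2 Background: POMDP

We consider a POMDP with finite action set $A$, finite observation set $\Omega$ and horizon $H$, unrolled into its belief tree. The root is $b_0$, and $bao$ is the child of node $b$ under action $a$ and observation $o$. We write $R(b,a)$ for the expected reward and $P(o|b,a)$ for the observation probability. Nodes at depth $H$ are terminal and have value $0$. Elsewhere,

$$V^*(b)=\max_{a\in A}\Big[R(b,a)+\sum_{o\in\Omega}P(o|b,a)V^*(bao)\Big].$$

Rewards are nonnegative and sum to at most $1$ along every path. A discount factor $\gamma$ can be absorbed into the rewards. In particular, an infinite-horizon problem with rewards in $[0,1-\gamma]$ takes this form, with error at most $\epsilon$, for $H=\lceil\ln(1/\epsilon)/(1-\gamma)\rceil$. Conversely, every such tree is the belief tree of a POMDP whose states are its nodes.

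## 3 Online Search with a Budget

Each node $b$ has a *label* $x(b)$ from a finite set. The label is what the planner knows about $b$ before expanding it. It includes the depth, and may include offline bounds or features of the belief. *Expanding* a nonterminal fringe node $b$ reveals its *record*

$$\big(R(b,a),\ P(o|b,a),\ x(bao)\big)_{a\in A,\,o\in\Omega}.$$

A **branching prior** specifies the root label and, for each nonterminal label, a finitely supported distribution on records. The tree is generated from the root down, each record being drawn independently given the label of its node. The entries of a single record may be arbitrarily correlated. The *size* of the prior is the size of the table listing these distributions.

The probabilistic derivation in [2] treats the values of competing actions as independent. A branching prior extends this assumption to the contents of the subtrees. It has the following property, by induction on the number of expansions.

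> **Freshness.** Given everything that an adaptive procedure has seen, the subtrees of its fringe nodes are independent, with laws determined by their labels.

An *agent* at node $b_t$ may expand any fringe nodes, one after another. It then chooses $a_t$, receives $o_t\sim P(\cdot|b_t,a_t)$ and moves to $b_{t+1}=b_ta_to_t$. It may randomize and may reuse all earlier work. We require $b_t$ to be expanded before the agent acts there, which costs at most $H$ expansions per episode. The *return* is $\sum_{t<H}R(b_t,a_t)$. Expectations are over the tree, the observations and the agent's randomness.

For $n\ge H$, let $\mathrm{OPT}(n)$ be the supremum of the expected return over all agents that make at most $n$ expansions in expectation. These agents know the prior and may use unlimited computation to decide what to expand.

## 4 Capped Optimistic Search

Fix $\lambda\in(0,1)$ and a grid step $g>0$. Throughout, $\lfloor z\rfloor$ denotes $z$ rounded down to a multiple of $g$. We define the *capped value* $C$ from the bottom up. At terminal nodes $C=0$, and otherwise

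$$Q(b,a)=\lfloor R(b,a)\rfloor+\sum_{o}\lfloor P(o|b,a)\,C(bao)\rfloor,\qquad X(b)=\max_aQ(b,a),\qquad C(b)=\min\{\sigma(b),X(b)\}.\tag{1}$$

The *cap* $\sigma(b)$ is the largest multiple $s$ of $g$ such that $\Pr(X(b)\ge s\mid x(b))\ge\lambda$. It depends only on the label, and it satisfies

$$\Pr\big(C(b)=\sigma(b)\mid x(b)\big)\ge\lambda,\qquad \Pr\big(X(b)>\sigma(b)\mid x(b)\big)\le\lambda.\tag{2}$$

By induction, $0\le C\le X\le V^*\le1$. Rounding lowers each backup by at most $\eta=(|\Omega|+1)g$.

Let $G_x$ be the law of $C(b)$ given $x(b)=x$. The offline phase computes all caps and all laws $G_x$, in order of decreasing depth. Given a record, the capped values of the children are independent. The law of $Q(b,a)$ is therefore a convolution, and the distribution function of $X(b)$ is a product. Averaging over records gives $\sigma$ and $G_x$. The number of arithmetic operations is polynomial in $1/g$ and the size of the prior.

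The first theorem relates the capped value to the return of an arbitrary agent.

**Theorem 1.** *An agent that makes at most $n$ expansions in expectation satisfies*

$$\mathbb E\,C(b_0)-\mathbb E\sum_{t<H}\big[X(b_t)-Q(b_t,a_t)\big]\ \le\ \mathbb E[\text{return}]\ \le\ \mathbb E\,C(b_0)+\lambda n+H\eta.$$

*Proof.* Given the whole tree and the agent's history up to the choice of $a_t$, the observation has law $P(\cdot|b_t,a_t)$. Hence $\mathbb E\,C(b_{t+1})=\mathbb E\sum_oP(o|b_t,a_t)C(b_ta_to)$. Since $C(b_H)=0$, telescoping gives

$$\mathbb E[\text{return}]=\mathbb E\,C(b_0)+\mathbb E\sum_{t<H}\Big[R(b_t,a_t)+\sum_oP(o|b_t,a_t)C(b_ta_to)-C(b_t)\Big].$$

Each bracket is at least $Q(b_t,a_t)-X(b_t)$, which proves the lower bound.

Each bracket is also at most $\eta+X(b_t)-C(b_t)\le\eta+\mathbf 1\{X(b_t)>\sigma(b_t)\}$. The $b_t$ are distinct expanded nodes. By freshness and (2), a node chosen for expansion has $X>\sigma$ with conditional probability at most $\lambda$. So the expected number of expanded nodes with $X>\sigma$ is at most $\lambda n$. $\square$

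### 4.1 Search Heuristic

By Theorem 1, it suffices to take $\lambda$ of order $\epsilon/n$ and to choose actions that nearly maximize $Q$. We approximate $Q$ by searching likely nodes and drawing random values for unlikely ones.

Let $r$ be the current node and let $\rho=2^{-J}$ for an integer $J\ge1$. The *weight* $w(b)$ of a node in the subtree of $r$ is the product of the observation probabilities on the path from $r$ to $b$. A node is *near* if it is nonterminal and $w(b)>\rho$. A *border* node is a child of a near node that is not itself near.

Each border node $c$ receives an independent draw $Z_c\sim G_{x(c)}$. Set $\tilde C(c)=Z_c$ on the border, and define $\tilde Q$ and $\tilde C$ at near nodes by (1), with the same caps. The agent plays an action maximizing $\tilde Q(r,a)$.

Weights do not account for the choice of actions, so there can be exponentially many near nodes. To avoid visiting them all, we use $\sigma$ as an optimistic heuristic.

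The *trunk* of a near node $c$ is the set of near nodes $b$ in its subtree, including $c$, with $w(b)>w(c)/2$. For a trunk node $b$ and an action $a$, at most one child $bao$ is in the trunk, because the weights of these children sum to $w(b)\le w(c)$. Once the other children have been evaluated recursively, evaluating $c$ is a search for a single best path in its trunk.

### 4.2 Algorithm

Algorithm 1 keeps a queue with two kinds of items. An *open* item is a pair $(b,\varphi)$, where $b$ is a trunk node and $\varphi$ is the nondecreasing function that backs up a value from $b$ to $c$ along their connecting path. Its key is $\varphi(\sigma(b))$. A *closed* item is a number, which is its own key.

**Algorithm 1** COS: Capped Optimistic Search

```
Function SEARCH(r)
  EXPAND(r)
  return argmax_a  ⌊R(r,a)⌋ + Σ_o ⌊P(o|r,a) · EVAL(rao)⌋

Function EVAL(c)
  if c is a border node then return Z_c
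  queue ← { open item (c, identity) }
  loop
    remove the item of largest key, breaking ties by newest first
    if it is a closed item v then return v
    let (b, φ) be the item;  EXPAND(b)
    for each action a do
      s ← ⌊R(b,a)⌋ + Σ_{o : bao not in trunk of c} ⌊P(o|b,a) · EVAL(bao)⌋
      if some child bao is in the trunk of c then
        insert open item ( bao,  z ↦ φ(min{σ(b), s + ⌊P(o|b,a)·z⌋}) )
      else
        insert closed item φ(min{σ(b), s})
```

The values $Z_c$ are drawn only when needed, and each call to SEARCH uses new draws. If a node was expanded at an earlier time step, EXPAND reads its stored record. The *cost* of a call is the number of times it invokes EXPAND, including inside recursive calls.

### 4.3 Complexity and Optimality

We first show that the search is exact and that it stops backtracking once it meets a node that attains its cap. Call a near node $b$ *tight* if $\tilde C(b)=\sigma(b)$.

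**Lemma 1.** *EVAL$(c)$ returns $\tilde C(c)$. At most $H$ of the open items removed from its own queue have tight nodes.*

*Proof.* The claim is immediate for border nodes. By induction, assume that the recursive calls are correct.

Define the *worth* of an open item $(b,\varphi)$ as $\varphi(\tilde C(b))$, and the worth of a closed item as its key. Worth never exceeds key, since $\tilde C(b)\le\sigma(b)$. The map $z\mapsto\varphi(\min\{\sigma(b),z\})$ is nondecreasing, so it commutes with the maximum over actions. Thus the worth of a removed open item equals the largest worth among the items that replace it.

It follows that the largest worth in the queue equals $\tilde C(c)$ at the start of every iteration. A closed item of largest key has the largest worth, so the returned value is $\tilde C(c)$. The loop terminates because the tree is finite.

Now suppose that an item with tight node $b$ is removed, with key $\theta$. Its worth is also $\theta$. From then on, some item descended from it has worth $\theta$, and hence key at least $\theta$. All items not descended from it are older and have key at most $\theta$, so none of them is ever removed. The tight nodes removed therefore lie on a single path, which has at most $H$ nonterminal nodes. $\square$

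Let $k\le H$ bound the number of steps with $0<P(o|b,a)<1$ along any path. Define

$$\ell=\min\{J,k+1\},\qquad m=\lceil4H/\lambda\rceil,\qquad D=|A|/\rho,\qquad M=(4mD)^{\ell+1}.$$

**Lemma 2.** *If the subtree of $r$ is drawn from the prior given its label, the cost $W_r$ of SEARCH$(r)$ satisfies $\mathbb E\,W_r^2\le M^2$.*

*Proof.* Consider a call EVAL$(c)$ on a near node, and condition on the history of the search before this call. Let $\tau$ be the number of open items removed from its own queue.

When $(b,\varphi)$ is removed, the search has seen no record or draw in the subtree of $b$. By freshness and induction up that subtree, $\tilde C(b)$ has conditional law $G_{x(b)}$. By (2), $b$ is tight with conditional probability at least $\lambda$. Lemma 1 then implies that, from the start of any iteration, the expected number of remaining open removals is at most $H/\lambda$.

Markov's inequality gives $\Pr(\tau>(j+1)m\mid\tau>jm)\le1/4$. Thus $\Pr(\tau>jm)\le4^{-j}$, and

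$$\sum_{i\ge1}\sqrt{\Pr(\tau\ge i)}\le m\sum_{j\ge0}2^{-j}=2m.\tag{3}$$

Each removal makes at most $D$ recursive calls on near nodes, since the weights of the children under one action sum to at most $1$. Calls on border nodes cost nothing.

Suppose that the cost of each recursive call has conditional $L^2$ norm at most $M'$. The event $\{\tau\ge i\}$ is determined before the $i$th node is expanded. By Minkowski's inequality and (3), the cost of EVAL$(c)$ has $L^2$ norm at most

$$\sum_{i\ge1}\sqrt{\Pr(\tau\ge i)}\,(1+DM')\le2m(1+DM').\tag{4}$$

A recursive call on a near node at least halves the weight, and passes through a step with $0<P(o|b,a)<1$. So calls on near nodes are nested at most $\ell$ deep. Applying (4) $\ell$ times, starting from $M'=0$, bounds the norm of an outermost call by $(4mD)^\ell$. Hence $\|W_r\|_2\le1+D(4mD)^\ell\le M$. $\square$

Lemma 2 does not apply directly at $b_t$, because the agent moved there after inspecting its subtree. The next lemma accounts for this selection.

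**Lemma 3.** *For the agent that calls SEARCH at every step, the total cost $W=\sum_{t<H}W_{b_t}$ satisfies $\mathbb E\,W\le HM^2$.*

*Proof.* Give each nonterminal node $r$ its own random bits for SEARCH$(r)$. Then $W_r$ is defined whether or not the agent visits $r$, as a function of these bits and the subtree of $r$.

When $r$ is first chosen for expansion, its subtree is fresh and its bits are unused. Lemma 2 therefore gives $\mathbb E[W_r^2\,\mathbf 1\{r\text{ is expanded}\}]\le M^2\Pr(r\text{ is expanded})$. At most $W$ nodes are expanded, and they include all the $b_t$ with $t<H$. By Cauchy–Schwarz,

$$(\mathbb E\,W)^2\le H\,\mathbb E\sum_{t<H}W_{b_t}^2\le H\,\mathbb E\sum_{r\text{ expanded}}W_r^2\le HM^2\,\mathbb E\,W.$$

The tree is finite, so $\mathbb E\,W<\infty$, and the claim follows. $\square$

To bound the effect of the random border values, we use the Efron–Stein inequality [16, Theorem 3.1]. If $Z$ has independent coordinates, $Z^{(c)}$ is $Z$ with coordinate $c$ independently redrawn, and $f$ is bounded, then

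$$\operatorname{Var}f(Z)\le\sum_c\mathbb E\big[(f(Z)-f(Z^{(c)}))_+^2\big].$$

**Lemma 4.** *For the same agent and every $t<H$,*

$$\mathbb E\big[X(b_t)-Q(b_t,a_t)\big]\le2\sqrt{2|A|\rho}+2H\eta.$$

*Proof.* Let $r=b_t$. A node in the subtree of $r$ that was near at an earlier step is still near, because its weight can only increase when the root moves down. So no border node has been expanded.

Condition on the history up to the arrival at $r$ and on the records of all near nodes. By freshness, the vector $Y$ of true capped values on the border has independent coordinates with laws $G_{x(c)}$. The vector $Z$ is an independent copy of $Y$.

Fix an action $a$. Let $f_a(z)$ be the value of $a$ at $r$ obtained from border values $z$ by recursion (1), with the same caps but without rounding. Each level adds at most $\eta$ to the rounding error, so

$$0\le f_a(Y)-Q(r,a)\le H\eta,\qquad0\le f_a(Z)-\tilde Q(r,a)\le H\eta.\tag{5}$$

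For a policy $\pi$ on the near nodes with $\pi(r)=a$, define $f_\pi$ in the same way, using the action of $\pi$ in place of each maximum. By monotonicity, $f_a=\max_\pi f_\pi$. The function $f_\pi$ depends only on the border nodes reached by $\pi$, and it is $w(c)$-Lipschitz in $z_c$. If $\pi$ attains the maximum at $Z$, then

$$\big(f_a(Z)-f_a(Z^{(c)})\big)_+\le\big(f_\pi(Z)-f_\pi(Z^{(c)})\big)_+\le w(c)\,\mathbf 1\{\pi\text{ reaches }c\}.$$

The left side vanishes for terminal $c$. Every other border node has weight at most $\rho$, and the weights of the border nodes reached by $\pi$ sum to $1$. The squares therefore sum to at most $\rho$. Efron–Stein gives $\operatorname{Var}f_a(Z)\le\rho$, so $\mathbb E(f_a(Y)-f_a(Z))^2\le2\rho$.

By Lemma 1, $a_t$ maximizes $\tilde Q(r,\cdot)$. Using (5),

$$X(r)-Q(r,a_t)\le2\max_a|Q(r,a)-\tilde Q(r,a)|\le2\Big(\sum_a(f_a(Y)-f_a(Z))^2\Big)^{1/2}+2H\eta.$$

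Taking expectations and applying Jensen's inequality completes the proof. $\square$

We now fix the parameters. Given $n$ and $\epsilon$, let

$$\lambda=\frac{\epsilon}{4n},\qquad J=\Big\lceil\log_2\frac{128|A|H^2}{\epsilon^2}\Big\rceil,$$

and let $g$ be the largest power of $2$ for which $\eta\le\epsilon/(12H^2)$. The **COS agent** calls SEARCH at every step. If its total cost is about to exceed $4HM^2/\epsilon$, it stops searching and acts arbitrarily, expanding only the nodes it visits.

**Theorem 2.** *For every branching prior, every $n\ge H$ and every $\epsilon\in(0,1/2]$, the COS agent has expected return at least $\mathrm{OPT}(n)-\epsilon$. It never makes more than*

$$N=\frac{4HM^2}{\epsilon}+H=\Big(\frac{n|A|}{\epsilon}\Big)^{O(\ell)}$$

*expansions, where $\ell=\min\{J,k+1\}=O(\log(|A|H/\epsilon))$. Its offline phase takes a number of arithmetic operations polynomial in $H$, $1/\epsilon$ and the size of the prior. Its online phase takes $N\cdot\mathrm{poly}(|A|,|\Omega|,H,1/\epsilon,\log N)$ operations.*

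*Proof.* Theorem 1 gives

$$\mathrm{OPT}(n)\le\mathbb E\,C(b_0)+\epsilon/4+\epsilon/12=\mathbb E\,C(b_0)+\epsilon/3.$$

Without the cutoff, Theorem 1 and Lemma 4 show that the expected return is at least

$$\mathbb E\,C(b_0)-2H\sqrt{2|A|\rho}-2H^2\eta\ \ge\ \mathbb E\,C(b_0)-\epsilon/4-\epsilon/6.$$

By Lemma 3 and Markov's inequality, the cutoff takes effect with probability at most $\epsilon/4$. Returns lie in $[0,1]$, so the COS agent earns at least $\mathbb E\,C(b_0)-2\epsilon/3\ge\mathrm{OPT}(n)-\epsilon$.

The cutoff enforces the bound $N$. Since $n\ge H$, both $m$ and $D$ are $(n|A|/\epsilon)^{O(1)}$, which gives its stated order. The offline bound follows from $1/g=O(|\Omega|H^2/\epsilon)$. Online, each invocation of EXPAND leads to at most $|A||\Omega|$ draws and $|A|$ queue insertions, and each key is a composition of at most $H$ elementary maps. $\square$

Exact arithmetic is not essential. The proofs use the caps only through (2), and relaxing its two bounds to $\lambda/2$ and $2\lambda$ changes only constants. For given caps, total variation errors in the stored laws grow by a factor of at most $|A||\Omega|$ per level. Polynomially many bits therefore bring these errors below $\epsilon/(N|A||\Omega|)$, which changes the expected return by at most $\epsilon$.

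The proof also shows that one number, computed offline, brackets what any planner can achieve.

**Corollary 1.** *With the parameters of Theorem 2,*

$$\mathrm{OPT}(n)-\epsilon/3\ \le\ \mathbb E\,C(b_0)\ \le\ \mathrm{OPT}(N)+2\epsilon/3.$$

*Proof.* The first inequality was shown above. The second holds because the COS agent makes at most $N$ expansions and earns at least $\mathbb E\,C(b_0)-2\epsilon/3$. $\square$

We next treat the objective of [2], where all the search takes place at the root. Let $L\ge0$ be a function of the label that vanishes at terminal nodes. Assume that $L$ is *monotone*, meaning that $L(b)\le\max_a[R(b,a)+\sum_oP(o|b,a)L(bao)]$ for every possible record. For a search tree $T$, let $L_T$ be the Bellman backup of $L$ from the fringe. Then $L\le L_T\le V^*$, and the error at the root is $e_T(b_0)=V^*(b_0)-L_T(b_0)$.

**Corollary 2.** *Fix a branching prior, a monotone $L$, $n\ge H$ and $\epsilon\in(0,1/2]$. There is an explicit search that builds a tree $T'$ with $(n|A|/\epsilon)^{O(\log(|A|H/\epsilon))}$ expansions, such that*

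$$\mathbb E\,e_{T'}(b_0)\le\mathbb E\,e_T(b_0)+2\epsilon$$

*for the tree $T$ built by any search that makes at most $n$ expansions in expectation.*

*Proof.* We define a modified problem. Add an action *stop*, which earns $L(b)$ and nothing afterwards. Measure weights from $b_0$. Let $\hat w(b)$ be the weight obtained by rounding each positive observation probability up to a power of $(1+1/H)^{-1}$, so that $w\le\hat w\le3w$. Call $b$ *small* if $\hat w(b)\le\epsilon/n$, and make every action at a small node equivalent to *stop*.

Append $\hat w$, or the mark "small", to each label. The result is a branching prior whose size is larger by a polynomial factor. Rewards still sum to at most $1$ along every path, because $L\le V^*$. Let $\mathrm{OPT}'$ be the benchmark for this problem.

Any search that builds $T$ yields an agent for the modified problem. The agent runs the search, simulating from the prior any records at or below small nodes. It then follows the $L_T$-greedy policy and stops at the first fringe node or small node. Relative to $L_T(b_0)$, it loses $w(b)(L_T(b)-L(b))\le\epsilon/n$ at each expanded small node where it stops, and nothing elsewhere. Hence

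$$\mathrm{OPT}'(n+H)\ge\mathbb E\,L_T(b_0)-\epsilon.$$

Now take the COS agent for the modified problem with budget parameter $n+H$. Draw its random bits once, and simulate it along every observation sequence until it stops or reaches a small node. This defines a policy. At each depth the policy reaches at most $3n/\epsilon$ nodes that are not small, so there are at most $3Hn/\epsilon$ calls to SEARCH. Each call obeys the bound of Theorem 2.

Let $T'$ be the tree formed by all the expansions of original nodes made in this simulation. Every node where the policy continues is expanded in $T'$, and $L_{T'}\ge L$ wherever it stops. So $L_{T'}(b_0)$ is at least the value of the policy. Theorem 2 gives

$$\mathbb E\,L_{T'}(b_0)\ge\mathrm{OPT}'(n+H)-\epsilon\ge\mathbb E\,L_T(b_0)-2\epsilon.\qquad\square$$

## 5 Hard Environments

We give two constructions. The first shows that the distribution of $V^*$ is not enough to guide the search.

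Call an agent *value-guided* if it is not given the prior and sees, in place of each label, only the depth and the exact law of $V^*(b)$ given that label. This class includes AEMS1 and AEMS2 run with the tightest valid bounds. It also includes the heuristic of [2] with exact probabilities of optimality, and Thompson sampling on optimal values.

**Theorem 3.** *For every integer $d\ge1$ there are $2^d$ branching priors with $|A|=2$, $|\Omega|=1$, $H=3d+1$ and $O(d)$ labels, each satisfying $\mathrm{OPT}(H)\ge1-e^{-2^d}$. Any value-guided agent that always makes at most $N$ expansions has expected return at most $2N/2^d$ on one of them.*

*Proof.* Call the $2^d$ nodes at depth $d$ *gates*. Below an ordinary gate, each of the $2^{2d}$ nodes at depth $3d$ independently pays $1$, for either action, with probability $2^{-d}$. The value of the gate is thus Bernoulli with parameter

$$p=1-(1-2^{-d})^{2^{2d}}\ge1-e^{-2^d}.$$

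One special gate $u$ instead pays $1$ immediately with probability $p$. All other rewards are zero, and there is one prior for each choice of $u$. A label gives the depth and says whether the node is on the path to $u$, below $u$, or neither. An agent that walks to $u$ earns $p$ with $H$ expansions.

All gates have the same law of $V^*$. Until it expands $u$, a value-guided agent therefore behaves as it would in a tree with no special gate. Averaged over $u$, it expands $u$ with probability at most $N/2^d$. By freshness, it expands a paying node at depth $3d$ with probability at most $N/2^d$. If neither event occurs, its return is zero. $\square$

These priors have $k=0$, so for fixed $\epsilon$ the COS agent earns at least $p-\epsilon$ with polynomially many expansions in $d$.

The second construction shows that the logarithmic exponent is needed by any agent that attains the capped value. We use the inequality of O'Donnell, Saks, Schramm and Servedio [17]. Let $y$ have independent coordinates, and let $h\in[-1,1]$ be computed by a randomized decision tree that reads $y_v$ with probability $\delta_v$. Then, for every bounded $f$,

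$$\operatorname{Cov}(h,f)\le\sum_v\delta_v\,\mathbb E\big|f(y)-f(y^{(v)})\big|.$$

**Theorem 4.** *Let $d\ge6$ and $j\ge1$ be integers, and let $K=2^d$ and $\lambda=K^{-2}$. Let $g\le2^{-j}$ be a power of $2$. There is a branching prior with $|A|=|\Omega|=2$ and $H=(j+1)(d+1)$ on which every agent with at most $(K/2)^j$ expected expansions earns at most $\mathbb E\,C(b_0)-2^{-j-1}$.*

*Proof.* The function $p\mapsto1-(1-p^2)^K-p$ is nonpositive at $1/K$. At $2/K$ it is at least $2/K-8/K^2\ge0$. Let $p\in[1/K,2/K]$ be a zero.

A gadget of level $0$ is a node that pays $1$ with probability $p$. In a gadget of level $i$, a sequence of $d$ binary actions selects one of $K$ nodes. At that node, one action produces two equally likely observations, each leading to an independent gadget of level $i-1$. At the root of the whole tree, $d$ binary actions select one of $K$ independent gadgets of level $j$. The selection steps have deterministic observations, and all unspecified continuations pay nothing.

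By induction, the value of a level-$i$ gadget is a multiple of $2^{-i}$, and it equals $1$ with probability $p$. Every node either has value identically $0$ or has value $1$ with probability at least $p^2\ge\lambda$. So neither caps nor rounding have any effect, and $C=V^*$.

Let $f_i$ indicate that the $i$th top gadget has value $1$, and let $I$ be the gadget that the agent enters. Redrawing one payment changes it with probability at most $2p$. This can change $f_i$ only if the $j$ sibling gadgets along its path all have value $1$, which has probability $p^j$. Apply the inequality to $h=\mathbf 1\{I=i\}$ and $f_i$, and sum over $i$. Each payment affects only one $f_i$, so

$$\Pr(f_I=1)\le p+2p^{j+1}(K/2)^j\le3p\le6/64.$$

On the other hand, $\Pr(V^*(b_0)=1)=1-(1-p)^K\ge1-1/e$. Thus, with probability more than $1/2$, the agent enters a gadget whose value is at least $2^{-j}$ below $V^*(b_0)$. Its expected return is at most the expected value of the gadget it enters. $\square$

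Coming within $\epsilon$ of the capped value can therefore require $(1/\lambda)^{\Omega(\log(1/\epsilon))}$ expansions. This limits Corollary 1, but it does not rule out a cheaper way of matching $\mathrm{OPT}(n)$ itself.

## 6 Conclusion

We constructed an online planner that, under any known branching prior, matches the expected return of the best planner with a given budget, up to $\epsilon$ and a quasi-polynomial overhead. In this model, the distribution of the optimal value can be an exponentially poor guide to search. Optimism with respect to recursively capped values is always sufficient.

The results have two main limitations. First, the guarantees are averages over a prior with independent subtrees, whereas the subtrees of a particular POMDP share one model and may be strongly dependent. Second, the proven overhead is too large to predict practical performance, and we report no experiments. Whether an efficiently computable agent can achieve polynomial overhead for all branching priors remains open. By Theorem 4, proving this would require a sharper bound on $\mathrm{OPT}(n)$ than the capped value provides.

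## References

[1] M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[2] S. Ross, J. Pineau and B. Chaib-draa. Theoretical analysis of heuristic search methods for online POMDPs. In *NIPS*, 2007.

[3] S. Russell and E. Wefald. Principles of metareasoning. *Artificial Intelligence*, 49:361–395, 1991.

[4] S. Russell and D. Subramanian. Provably bounded-optimal agents. *JAIR*, 2:575–609, 1995.

[5] N. Hay, S. Russell, D. Tolpin and S. E. Shimony. Selecting computations: theory and applications. In *UAI*, 2012.

[6] R. M. Karp and J. Pearl. Searching for an optimal path in a tree with random costs. *Artificial Intelligence*, 21:99–116, 1983.

[7] D. Mutchler. Optimal allocation of very limited search resources. In *AAAI*, 1986.

[8] M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 47(3):641–654, 1979.

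[9] G. Keller and A. Oldale. Branching bandits: a sequential search process with correlated pay-offs. *Journal of Economic Theory*, 113:302–315, 2003.

[10] Y. Zhang. Nested search. arXiv:2602.03720, 2026.

[11] N. Greshler, D. Ben Eli, C. Rabinovitz, G. Guetta, L. Gispan, G. Zohar and A. Tamar. A Bayesian approach to online planning. In *ICML*, 2024.

[12] G. Blanc, J. Lange and L.-Y. Tan. Query strategies for priced information, revisited. In *SODA*, 2021.

[13] R. Kleinberg, B. Waggoner and E. G. Weyl. Descending price optimally coordinates search. In *EC*, 2016.

[14] N. J. Nilsson. *Principles of Artificial Intelligence*. Tioga Publishing, 1980.

[15] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 82(3):231–246, 1989.

[16] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

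[17] R. O'Donnell, M. Saks, O. Schramm and R. A. Servedio. Every decision tree has an influential variable. In *FOCS*, 2005.
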